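# Approximate Hamiltonian Cycles in Random Graphs: A Polylogarithmic Distributed Algorithm and a Nearly Tight Locality Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the nodes of $G(n,p)$ can agree on a Hamiltonian cycle when an $\varepsilon$ fraction of them may answer wrongly. Let $d=np$ and $\ell=\ln(1/\varepsilon)$. For $d\ge c_0\ln n$, with $c_0$ a large constant, and $\ln^6n/n\le\varepsilon\le1/\ln n$, we give a CONGEST algorithm that succeeds with high probability in $O(\ell+\ell^2/\ln d)$ rounds. Our main result is that the quadratic term is nearly necessary. For $d\ge3$ and $\varepsilon\le1/400$, every algorithm needs $\Omega(\min\{\log_dn,\ \ell+\ell^2/(\ln d\,\ln\ell)\})-2$ rounds, even with unbounded messages. In the range covered by the algorithm, this determines the LOCAL complexity up to a factor $O(\ln\ln(1/\varepsilon))$. The proof also shows that, on the $d$-regular tree with $d\ge3$, an $r$-round matching algorithm leaves a vertex unmatched with probability at least $\exp(-O(\sqrt{r\ln r\ln d}))$. The previous bound was $\exp(-O(r))$.

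## I. Introduction

The random graph $G(n,p)$ is Hamiltonian once its average degree $d=np$ slightly exceeds $\ln n$. Chatterjee, Fathi, Pandurangan and Pham [1] showed that for $p=c\ln n/n^\delta$ its nodes can find a Hamiltonian cycle in $\tilde O(n^\delta)$ rounds of the CONGEST model. They asked what can be done at $d=\Theta(\ln n)$, and whether the problem has a non-trivial lower bound on random graphs.

Faster algorithms soon followed. Turau [2] obtained $O(\log n)$ rounds for $p\ge(\log n)^{3/2}/\sqrt n$. Ghaffari and Li [3] obtained $2^{O(\sqrt{\log n})}$ rounds for $d=C\log n$. We know of no published lower bound for random graphs. The diameter is not automatically one, because the nodes only have to produce a cycle and need not verify it.

We ask how close to a Hamiltonian cycle the network can get in a given number of rounds.

**Definition.** Let every node name at most two of its neighbors. This output is an *$\varepsilon$-approximate Hamiltonian cycle* if $G$ has a Hamiltonian cycle $H$ such that all but at most $\varepsilon n$ nodes name exactly their two neighbors on $H$.

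Write $\ell=\ln(1/\varepsilon)$. Neighborhoods in a random graph grow exponentially, so one might expect the error to fall exponentially, giving $O(\ell)$ rounds. In sparse random graphs this is false. Our results are as follows.

* **Algorithm (Theorem 2).** Let $d\ge c_0\ln n$, with $c_0$ a large constant, and let $\ln^6n/n\le\varepsilon\le1/\ln n$. Then $O(\ell+\ell^2/\ln d)$ CONGEST rounds suffice. In particular, at $d=c_0\ln n$ all but $\ln^6n$ nodes are correct after $O(\ln^2n/\ln\ln n)$ rounds, using polylogarithmic memory per node.
* **Lower bound (Theorem 6).** Let $d\ge3$ and $\varepsilon\le1/400$. Every algorithm that succeeds with probability at least $1/2$ needs
$$\Omega\Big(\min\Big\{\log_dn,\ \ell+\frac{\ell^2}{\ln d\,\ln\ell}\Big\}\Big)-2$$
rounds, even with unbounded messages. Moreover, after $\frac14\log_dn-2$ rounds, $n^{1-o(1)}$ nodes are still wrong.
* **Trees (Corollary 11).** On the $d$-regular tree with $d\ge3$, the error of an $r$-round algorithm for a perfect matching or a 2-factor is at least $\exp(-O(\sqrt{r\ln r\ln d}))$. Hence neither object is a finitary factor of i.i.d. labels whose coding radius has an exponential tail.

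For $d\ge c_0\ln n$ the diameter is $O(\log_dn)$ [15], and with unbounded messages the graph can be collected in that time. So the first two results determine the LOCAL complexity up to a factor $O(\ln\ell)$ throughout the range of Theorem 2. They determine the CONGEST complexity to the same accuracy when $\ell+\ell^2/\ln d=O(\log_dn)$. For polylogarithmic $d\ge c_0\ln n$, this covers $e^{-\sqrt{\ln n}}\le\varepsilon\le1/\ln n$.

We do not remove the factor $\ln\ell$. We also do not obtain an exact Hamiltonian cycle in polylogarithmically many CONGEST rounds.

### A. Distributed Computing Model

The network is $G\sim G(n,p)$ with $p<1$, and its nodes have identifiers $1,\dots,n$. A node initially knows $n$, $p$, its own identifier and those of its neighbors. Communication proceeds in synchronous rounds. An edge carries $O(\log n)$ bits per round in the CONGEST model, and arbitrarily many in the LOCAL model.

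Our algorithm uses private random bits. The lower bound on $G(n,p)$ also allows shared random bits. Probabilities are over both the graph and these bits. "With high probability" (whp) means with probability $1-n^{-\Omega(1)}$, and $n$ is assumed to be large.

### B. Other Related Work

Levy, Louchard and Petit [7] gave an earlier distributed algorithm for dense random graphs. On worst-case graphs, Hamiltonicity requires $\tilde\Omega(n^2)$ CONGEST rounds [8].

The work closest to our lower bound is that of Khoury and Schild [4]. They show that on a regular tree one round can be removed from a matching algorithm at the cost of a constant factor in the probability of being unmatched. This gives the bound $\Omega(\ell)$. Khoury, Purohit, Schild and Wang [5] show that $\Theta(\ell)$ is the right answer for matchings in regular graphs whose degree exceeds a large power of $1/\varepsilon$. For smaller degrees they prove lower bounds on specially constructed graphs.

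Our Lemma 8 is a second-moment version of the step in [4]. The new ingredient is Lemma 10, which removes $\Theta(\ell/\ln d)$ rounds at once and loses only a factor $\ell^{O(1)}$. Lemma 9 uses the known method of transferring first-moment estimates from random graphs to trees; see [14].

Lyons and Nazarov [9] constructed perfect matchings of regular trees as factors of i.i.d., using expansion to find short augmenting paths. Brandt et al. [6] study coding radii on regular trees and leave open the complexity landscape from $\log(1/\varepsilon)$ upwards. Corollary 11 places perfect matching almost quadratically above that level.

Our algorithm uses several known ideas. These are the short augmenting paths of [9], cycle covers obtained from bipartite matchings [10], sampling augmenting paths by retracing a count [11], and short sequences of rotations [12], [13].

## II. A Fully-Distributed Algorithm

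A matching between two copies of the node set assigns successors to nodes, and so describes disjoint paths and cycles. We compute such a matching that is nearly perfect. When an $\alpha$ fraction of the vertices is free, we match a constant fraction of them in $O(1+\log_d(1/\alpha))$ rounds. Summing over the scales of $\alpha$ gives the running time. A separate argument shows that the output is close to a Hamiltonian cycle.

### A. High-Level Description

Define $p_0$ by $(1-p_0)^3=1-p$, and let $d_0=np_0\in[d/3,d]$. Node $v$ simulates a left vertex $v^+$ and a right vertex $v^-$ of a bipartite graph $\Gamma$.

For each edge $uv$ with $u<v$, node $u$ draws three independent Bernoulli($p_0$) bits, conditioned on not all being zero, and sends them to $v$. The first bit puts $u^+v^-$ into $\Gamma$, and the second puts $v^+u^-$ into $\Gamma$. The third puts $uv$ into a reserve graph $G_2$. Each node also puts $v^+v^-$ into $\Gamma$ with probability $p_0$.

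Thus $\Gamma$ contains each of its $n^2$ possible edges independently with probability $p_0$, and $G_2\sim G(n,p_0)$ is independent of $\Gamma$. Let $G_1\subseteq G$ consist of the edges that received one of the first two bits. The graph $G_2$ is used only in the analysis.

**Algorithm AHC.** Here $c_1>0$ is a small absolute constant.

1. Start with the empty matching $M$ of $\Gamma$, and set $\kappa=n$.
2. While $\kappa>\varepsilon n/\ln^3n$, run Augment($\kappa$) and replace $\kappa$ by $(1-c_1)\kappa$.
3. For each $u^+v^-\in M$ with $u\ne v$, nodes $u$ and $v$ name each other.

Let $A$ be the biadjacency matrix of $\Gamma$, and let $J$ be the all-ones matrix.

**Fact 1.** *If $d\ge c_0\ln n$ and $c_0$ is large, the following hold whp, with an absolute constant $C_1$.*

1. *All degrees of $\Gamma$ lie in $[d_0/2,2d_0]$.*
2. *$\|A-p_0J\|\le C_1\sqrt{d_0}$.*
3. *$G_1$ is connected, and every set $U$ of at most $n/10$ nodes has at least $5|U|$ neighbors in $G_1$ outside $U$.*

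Items 1 and 3 follow from Chernoff and union bounds. Item 2 is the bound of [16, Theorem 5.2] on the centered adjacency matrix, applied to $\Gamma$.

Put $\gamma=2C_1/\sqrt{d_0}$. For large $n$ we have $\gamma\le1/100$ and $\ln(1/\gamma)=\Theta(\ln d)$.

### B. The Augment Procedure

Let $S$ and $T$ be the sets of free left and free right vertices. A *site* is a free vertex or an edge of $M$. Draw an arc from site $a$ to site $a'$ if the left vertex of $a$ is adjacent to the right vertex of $a'$. Directed paths from $S$ to $T$ are augmenting paths.

Let $\theta=1/36$. Fix a constant $\alpha_0>0$ such that $\alpha(2+\ln(2/\alpha))^2\le1/100$ for all $0<\alpha\le\alpha_0$.

If $\kappa>\alpha_0n$, set $h=1$. Every edge between $S$ and $T$ is *launched* as a one-arc walk, independently with probability $\theta/d_0$. Launched edges that meet no other launched edge join $M$.

Otherwise, let $h$ be the least integer with $\gamma^{h-1}\le\sqrt{\kappa/(2n)}$, and proceed as follows.

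1. **Spread.** Let $f_0=\mathbf 1_S$. To obtain $f_{i+1}$, every site divides its weight $f_i$ equally among its outgoing arcs. Weight that reaches $T$ is discarded. Compute $f_0,\dots,f_h$, and symmetrically compute $g_0=\mathbf 1_T,\dots,g_h$ along reversed arcs. Shares are rounded down to multiples of $n^{-4}$.
2. **Launch.** Each $a\in M$ independently launches a walk with probability $\theta\min\{f_h(a),g_h(a),1\}$. One token retraces $f$: from level $i$ it moves to an in-neighbor at level $i-1$, chosen in proportion to the share that this in-neighbor contributed. A second token retraces $g$. Together they trace a walk from $S$ to $T$ on at most $2h+1$ sites. Both carry the identifier of the left vertex of $a$.
3. **Resolve.** A site visited by tokens of two different walks becomes blocked and forwards no further tokens. Afterwards, a check runs from both ends of each walk back to its launch site. The walk is accepted if both tokens arrived and none of its sites is blocked.
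4. **Update.** Each accepted walk is turned into a path by starting at its end in $S$ and always taking the walk's last exit from the current site. Then $M$ is augmented along these paths.

Accepted walks are disjoint, and a site forwards at most two tokens at a time. So the procedure maintains a matching and takes $O(h)$ CONGEST rounds.

### C. Analysis

**Theorem 2.** *Let $d\ge c_0\ln n$ for a sufficiently large constant $c_0$, and let $\ln^6n/n\le\varepsilon\le1/\ln n$. Whp, AHC outputs an $\varepsilon$-approximate Hamiltonian cycle in $O(\ell+\ell^2/\ln d)$ CONGEST rounds, with $O(d\log_dn)$ words of memory per node.*

We show that the matching grows quickly, that it has few cycles, and that its paths and cycles can be joined by few changes.

**Lemma 3.** *Assume Fact 1. Suppose that $\kappa\ge\ln^3n$ and that $k=|S|$ lies in $[\kappa/2,\kappa]$. With probability $1-n^{-\omega(1)}$, Augment($\kappa$) increases $|M|$ by at least $c_1k$.*

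*Proof.* Imagine that all launched walks are traced to their ends, ignoring blocking. Call a walk *isolated* if it shares no site with another. Every isolated walk is accepted. Let $N$ be the number of isolated walks, and let $\alpha=k/n$. We first show that $\mathbb EN=\Omega(k)$.

If $\kappa>\alpha_0n$, the number of edges between $S$ and $T$ is at least $p_0k^2-C_1\sqrt{d_0}\,k\ge\alpha_0d_0k/4$. A launched edge is isolated with probability at least $1-4\theta$. The claim follows.

Now let $\kappa\le\alpha_0n$. The choices of $h$ and $\alpha_0$ give $\gamma^{h-1}\le\sqrt\alpha$ and $h\sqrt\alpha\le1/10$. Rounding only decreases the weights, and by $o(1)$ in total, so we estimate the unrounded weights.

Let $Q=D_0^{-1}A$, where $D_0$ is the diagonal matrix of left degrees. Then
$$Q-J/n=D_0^{-1}(A-p_0J)(I-J/n),$$
so $\|Q-J/n\|\le\gamma$. Hence the weight arriving at the right vertices in step $i+1$ is
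$$f_iQ=\frac{\|f_i\|_1}{n}\mathbf 1+e_i,\qquad\|e_i\|_2\le\gamma\|f_i\|_2 .$$
Since $\|f_i\|_1\le k$, induction gives
$$\|f_i\|_2\le\sqrt k\,(\gamma^i+2\sqrt\alpha).\tag{1}$$

The weight discarded in step $i+1$ is at most $\alpha k+\sqrt k\,\|e_i\|_2$. By (1), the total discarded weight is less than $k/10$. Also $\|e_{h-1}\|_1\le\sqrt n\,\|e_{h-1}\|_2\le3\gamma k$. The same estimates hold for $g$. Therefore, even after rounding,
$$\sum_{a\in M}\min\{f_h(a),g_h(a),1\}\ge0.9\alpha(n-k)-6\gamma k-o(1)\ge k/2 .$$
So at least $\theta k/2$ walks are launched in expectation.

By downward induction on $i$, the expected number of tokens retracing $f$ that occupy site $a$ at level $i$ is at most $\theta f_i(a)$. The expected number of walks visiting $a$ is thus at most $\theta\Lambda(a)$, where $\Lambda=\sum_{i=0}^h(f_i+g_i)$. By (1), $\|\Lambda\|_2\le3\sqrt k$.

Different launch sites act independently. So the expected number of ordered pairs of distinct walks sharing a site is at most $9\theta^2k$, and
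$$\mathbb EN\ge\theta k/2-9\theta^2k=k/144 .$$

In both cases, removing one walk changes $N$ by at most $2h+1$, because the walks that become isolated are disjoint and all meet the removed walk. Expose the potential launches one at a time. Their probabilities sum to at most $k$. So the Doob martingale of $N$ has increments $O(h)$ and total conditional variance $O(h^2k)$.

By Freedman's inequality [17], a martingale with increments bounded by $B$ and total conditional variance at most $\nu$ falls by $x$ with probability at most $\exp(-x^2/(2\nu+2Bx))$. Hence $\Pr[N<\mathbb EN/2]\le\exp(-\Omega(k/h^2))$. This is $n^{-\omega(1)}$, since $k\ge\frac12\ln^3n$ and $h=o(\ln n)$. ∎

**Lemma 4.** *Regard the final matching as a partial map, sending $u$ to $v$ when $u^+v^-\in M$. Whp this map has at most $3\log_2n$ cycles.*

*Proof.* The law of $\Gamma$ is invariant under permutations of the right vertices, and Augment never uses their identifiers. So the law of $M$ is invariant too. Matching the free vertices uniformly at random therefore extends $M$ to a uniformly random permutation. Its number of cycles $Y$ satisfies $\mathbb E2^Y=n+1$. Now apply Markov's inequality. ∎

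**Lemma 5.** *Suppose that $G_1$ satisfies item 3 of Fact 1. Let $F\subseteq G_1$ be a spanning union of $m$ disjoint paths and cycles, chosen independently of $G_2$. Whp $G$ has a Hamiltonian cycle $H$ with $|H\triangle F|=O(m\ln^2n)$.*

*Proof.* Choose one component of $F$, opening it if it is a cycle, as the main path $P$. Call the other components *pieces*.

If an end of $P$ has a $G_1$-neighbor $y$ in a piece, we *extend* $P$. If the piece is a cycle, we open it at $y$ and append all of it. If it is a path, we append $y$ and the longer side, and the other side remains a piece. Each extension absorbs at least half of a piece, so there are at most $m(1+\log_2n)$ extensions.

A *rotation* of a path $(a,\dots,y,y',\dots,z)$ replaces $yy'$ by an edge $yz$ of $G_1$, making $y'$ the new end. Fix the end $a$ of $P$, and let $R_i$ be the set of other ends obtainable by at most $i$ rotations. Suppose that $|R_i|\le n/10$ and that $R_i$ has no $G_1$-neighbor outside $P$.

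At least $3|R_i|$ neighbors $y$ of $R_i$ are neither in $R_i$ nor next to it on $P$. Every edge deleted by these rotations has an endpoint in $R_i$, so the edges of $P$ at such a $y$ are intact. Rotating at $y$ therefore produces an end outside $R_i$ that is next to $y$ on $P$. Each new end arises from at most two vertices $y$, so $|R_{i+1}|\ge2|R_i|$.

Thus $O(\ln n)$ rotations either allow an extension or produce more than $n/10$ ends. In the second case, fix each new end in turn and rotate the opposite end. Either an extension becomes possible, or we obtain at least $n^2/200$ pairs, each forming the ends of a path on $V(P)$ that is $O(\ln n)$ rotations away from $P$.

Generate $G_2$ from a sequence of independent uniform pairs, whose length is Poisson with mean $-\binom n2\ln(1-p_0)\ge n\ln n$. Read this sequence until one of our pairs appears. Each term succeeds with probability at least $1/100$. The pair closes a cycle on $V(P)$. If the cycle is spanning, we are done. Otherwise $G_1$ has an edge leaving it, and we open the cycle there and extend.

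At most $n$ cycles have to be closed, so whp $200n$ terms suffice and are available. Each extension, and the final closing, changes $O(\ln n)$ edges. ∎

*Proof of Theorem 2.* Every call to Augment has $\kappa\ge\ln^3n$. Take $c_1\le1/2$. By Lemma 3, whp the invariant $|S|\le\kappa$ holds throughout, since no progress is needed when $|S|<\kappa/2$.

As $\varepsilon\le1/\ln n$, there are $O(\ell)$ calls, each with $h=O(1+\ell/\ln d)$. This gives the running time. A node stores $O(h)$ words per incident edge, which gives the memory bound.

By Lemma 4, the output graph $F$ has at most $|S|+3\log_2n=O(\varepsilon n/\ln^3n)$ components. Here cycles of the partial map of length one or two count as paths. Lemma 5 gives $H$ with $|H\triangle F|=O(\varepsilon n/\ln n)$. Every node not incident to $H\triangle F$ names exactly its neighbors on $H$. ∎

## III. The Lower Bound

**Theorem 6.** *There are absolute constants $c,C>0$ such that the following holds for large $n$, every $d=np\ge3$, and every $r$-round LOCAL algorithm on $G(n,p)$.*

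*(a) If $0<\varepsilon\le1/400$ and the output is an $\varepsilon$-approximate Hamiltonian cycle with probability at least $1/2$, then*
$$r+2\ge c\min\Big\{\log_dn,\ \ell+\frac{\ell^2}{\ln d\,\ln\ell}\Big\}.$$

*(b) If $r+2\le\frac14\log_dn$, then whp the output is not an $\varepsilon$-approximate Hamiltonian cycle for $\varepsilon=\exp(-C\sqrt{\ln n\ln\ln n})$.*

Here is the idea. Suppose that information at distance $t$ changes whether an edge is selected. The degree constraints force this change to travel along an alternating path. Far enough along the path, the algorithm cannot see that information, so the change must end at a vertex of the wrong degree.

We follow all such changes at once, as signals sent through the graph, and charge them to vertices of the wrong degree. Where too many signals meet, we stop them. Stopping is cheap for two reasons. Independent signals of total variance $K$ add up to only about $\sqrt K$, while a vertex has at most two selected edges. And there are few meeting points, because small sets in a random graph span barely more edges than vertices.

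### A. Local Rules on Trees

Let $d\ge3$ and $b\in\{1,2\}$. Let $\mathcal T$ be either the Galton–Watson tree with Poisson($d$) offspring or the $d$-regular tree. Its root is $o$, and its vertices carry i.i.d. labels from an arbitrary distribution. Write $B_t(v)$ for the labeled subtree within distance $t$ of $v$. For an edge $vx$, put $B_t(vx)=B_t(v)\cup B_t(x)$.

We use two standard properties of $\mathcal T$.

* **Branching.** Given $B_t(o)$, the subtrees below the vertices of depth $t$ grow independently.
* **Reversal.** For integrable $f$,
$$\mathbb E\sum_{x\sim o}f(\mathcal T,o,x)=\mathbb E\sum_{x\sim o}f(\mathcal T,x,o).$$
Both sides equal $d\,\mathbb Ef(\mathcal T^*,v,x)$, where $\mathcal T^*$ consists of two independent branches joined by an edge $vx$.

An *$r$-rule* assigns to each undirected edge $vx$ a bit $X_{vx}$, as a measurable function of $B_r(vx)$, so that $\sum_{x\sim v}X_{vx}\le b$ at every vertex. A vertex is *defective* if this sum is less than $b$.

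**Theorem 7.** *Suppose that under an $r$-rule the root is defective with probability at most $\varepsilon$, where $0<\varepsilon\le1/100$. Then, for an absolute constant $c>0$,*
$$r\ge\frac\ell6\qquad\text{and}\qquad r\ge\frac{c\,\ell^2}{\ln d\,\ln\ell}.$$

Fix such a rule. Let $X^t_{vx}$ be the average of $X_{vx}$ when the tree outside $B_t(vx)$ is regrown at random. In $\mathcal T^*$, the sequence $(X^t_{vx})_{t\ge0}$ is a martingale. Define
$$u_t=\mathbb E\sum_{x\sim o}(X_{ox}-X^t_{ox})^2,\qquad\eta_t=\varepsilon+u_t,\qquad q_t=\sum_{x\sim o}X^t_{ox}-b .$$
Then $\eta_t$ is non-increasing and $\eta_r=\varepsilon$. The mean absolute deviation of a bit is twice its variance, so
$$\mathbb E|q_t|\le2\varepsilon+2u_t=2\eta_t.\tag{2}$$

For $t\ge1$, let $\Delta_t(v,x)$ be $X^t_{vx}$ minus its average over a regrowth outside $B_t(v)$. This is the effect on $vx$ of revealing one more generation on the side of $x$. Note that $|\Delta_t|\le1$.

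Let $\lambda_t(v,x)$ be the variance of $\Delta_t(v,x)$ under this regrowth. It is a function of $B_t(v)$. Put
$$\lambda_t(v)=\sum_{x\sim v}\lambda_t(v,x),\qquad w_t=\mathbb E\lambda_t(o).$$
A variable in $[0,1]$ has variance at most its mean, and the means at $v$ sum to at most $b$. Hence $\lambda_t(v)\le2$.

### B. Analysis on Trees

**Lemma 8 (one round).** *For $t\ge1$ we have $\eta_{t-1}\le\eta_t+2w_t$ and $w_t\le11\eta_t$. Moreover, $\eta_0\ge1/8$.*

*Proof.* In $\mathcal T^*$, condition on $B_{t-1}(vx)$. The next generations on the two sides of $vx$ are independent, and together they determine $X^t_{vx}$. By the Efron–Stein inequality,
$$\mathbb E(X^t_{vx}-X^{t-1}_{vx})^2\le\mathbb E\Delta_t(v,x)^2+\mathbb E\Delta_t(x,v)^2 .$$
Multiplying by $d$ gives $u_{t-1}-u_t\le2w_t$.

Next, condition on $B_t(o)$ and write $\lambda=\lambda_t(o)$. The variable
$$Y=q_t-\mathbb E[q_t\mid B_t(o)]=\sum_{x\sim o}\Delta_t(o,x)$$
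is a sum of independent centered terms bounded by $1$. Its second moment is $\lambda$, and its fourth moment is at most $\lambda+3\lambda^2\le7\lambda$. By Hölder's inequality, its absolute first moment is at least $\lambda^{3/2}/(7\lambda)^{1/2}=\lambda/\sqrt7$. Averaging and using (2) gives
$$w_t\le\sqrt7\,\mathbb E|Y|\le2\sqrt7\,\mathbb E|q_t|\le11\eta_t .$$

Finally, round each $X^0_{ox}$ to the nearest bit. This bit depends only on the labels of $o$ and $x$. Given the label of $o$, the sum of the rounded bits is Poisson or binomial with $d\ge3$ trials. So it equals $b$ with probability at most $1/2$. The expected number of rounded bits that differ from $X_{ox}$ is at most $4u_0$. Hence $1/2\le\varepsilon+4u_0\le4\eta_0$. ∎

Lemma 8 gives $\eta_{t-1}\le23\eta_t$, and therefore $\eta_t\ge23^{-t}/8$. In particular,
$$\eta_t\le1/100\quad\Longrightarrow\quad t\ge\tfrac16\ln(1/\eta_t).\tag{3}$$

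The next lemma will bound the number of places where signals meet.

**Lemma 9 (sparse sets).** *Let $s\ge1$ be an integer. Let $U$ be a vertex set in which the membership of $v$ is a fixed measurable function of a labeled ball of fixed radius around $v$. Suppose that $\alpha=\Pr[o\in U]\le d^{-30s}$. Let $\beta$ be the probability that $o$ lies on a path of length at most $2s$ between two distinct vertices of $U$. Then $\beta\le10s\alpha$.*

*Proof.* We may assume $\alpha>0$. Keep $d$, $s$ and the definition of $U$ fixed, and let $N\to\infty$. Let $G_N$ be $G(N,d/N)$ in the Poisson case, and the $d$-regular configuration model in the regular case. Give it i.i.d. labels, and define $U_N$ by the same function, omitting vertices whose balls are not trees.

Balls of fixed radius around two random vertices converge in total variation to independent balls of $\mathcal T$. So, with probability $1-o(1)$, we have $|U_N|=(\alpha+o(1))N$, and $(\beta+o(1))N$ vertices lie on paths of the stated kind.

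Let $j=\lceil2\alpha N\rceil$. In both models, any given $m\le N/2$ pairs are all edges with probability at most $(2d/N)^m$. For $k\le5sj$, the expected number of simple subgraphs with $k$ vertices and $k+j$ edges is therefore at most
$$\Big(\frac{eN}k\Big)^k\Big(\frac{edk}N\Big)^{k+j}=(e^2d)^k\Big(\frac{edk}N\Big)^j\le(d^{21s}\alpha)^j\le2^{-j}.$$
Here we used $e^2d\le d^3$, $j\le3\alpha N$ and $15esd\le d^{6s}$. Summing over $k$, with probability $1-o(1)$ no such subgraph exists.

Start with the vertex set $U_N$, which has size at most $j$, and no edges. As long as possible, add a path of length at most $2s$ that joins two vertices of $U_N$ and contains a new vertex. Both ends of such a path are already present, so it brings more new edges than new vertices.

After $2j$ additions we would have $k\le5sj$ vertices and at least $k+j$ edges, which is impossible. So the process ends earlier. It then has at most $5sj$ vertices, and they include every vertex on a path of the stated kind. Hence $\beta\le10s\alpha$. ∎

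**Lemma 10 (many rounds).** *Let $s\ge1$ and $R\le r$ be integers with $\eta_R\le d^{-100s}$. Then $R\ge s$, and*
$$\eta_{R-s}\le\big(\ln(1/\eta_R)\big)^8\,\eta_R .$$

*Proof.* Write $\eta=\eta_R$ and $L=\ln(1/\eta)$. Then $s\le L/100$, and $R\ge s$ by (3). By Lemma 8, it suffices to prove
$$w_t\le L^7\eta\qquad\text{for }R-s<t\le R,\tag{4}$$
because then $\eta_{R-s}\le\eta+2sL^7\eta\le L^8\eta$.

Fix such a $t$, and drop it from $\Delta_t$, $\lambda_t$ and $w_t$. Lemma 8 already gives the crude bound
$$w\le23^s\eta\le d^{-30s}.\tag{5}$$
Set
$$K=L^8,\qquad\sigma^2=(s+2)K,\qquad\tau=2L\sigma\le2L^{11/2}.$$

**Step 1: the signals.** For each directed edge $(y,z)$ and each $i\ge0$, we define a signal $\Phi_i(y,z)$ and its intensity $W_i(y,z)$. Initially,
$$\Phi_0(x,v)=\Delta(v,x),\qquad W_0(x,v)=\lambda(v,x).$$
Write $\Phi_i(y)=\sum_{x\sim y}\Phi_i(x,y)$ and $W_i(y)=\sum_{x\sim y}W_i(x,y)$ for the totals arriving at $y$. The set of *stops* at time $i$ is
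$$\mathcal S_i=\{y:W_i(y)>(i+2)K\}.$$
A vertex that is not a stop forwards each signal to all its other neighbors:
$$\Phi_{i+1}(y,z)=\mathbf 1_{\{y\notin\mathcal S_i\}}\big(\Phi_i(y)-\Phi_i(z,y)\big),$$
$$W_{i+1}(y,z)=\mathbf 1_{\{y\notin\mathcal S_i\}}\big(W_i(y)-W_i(z,y)\big).$$
It follows that $\mathcal S_0$ is empty, and that
$$W_i(y,z)\le(i+1)K\quad\text{for all }i\ge0.\tag{6}$$
By induction, each $W_i(x,y)$ is determined by $B_{t+i}(y)$. So is the event $y\in\mathcal S_i$.

Unrolling the recursion expresses $\Phi_i(y,o)$ as a sum of terms $\Delta(v,x)$. Here $v$ has depth $i$, and $x$ is a child of $v$ lying in the branch of $y$. A term is present exactly when, for every $j<i$, the $j$-th ancestor of $v$ is not in $\mathcal S_j$. (The $0$-th ancestor is $v$ itself.) The set of terms present is therefore determined by $B_{t+i}(o)$.

Outside $B_{t+i}(o)$, the term $\Delta(v,x)$ depends only on the descendants of $x$ at depth $t+i+1$. This is exactly the generation over which it was centered, and these generations are disjoint for different $x$. The branching property gives the following.

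> $(*)$ Given $B_{t+i}(o)$, each $\Phi_i(y,o)$ is a sum of independent centered variables bounded by $1$, with total variance $W_i(y,o)$. The same holds for $\Phi_i(o)$, with total variance $W_i(o)$.

**Step 2: stops are rare.** We claim that
$$\Pr[o\in\mathcal S_i]\le30sw/K\qquad(0\le i\le s).\tag{7}$$
Using additional i.i.d. labels, put each vertex $v$ into a set $U$ independently with probability $1-e^{-\lambda(v)/K}$. Then $\Pr[o\in U]\le w/K$, so Lemma 9 applies by (5).

Suppose that $o\in\mathcal S_i$, so that $i\ge1$. The neighbors of $o$ can be split into two groups, each sending intensity at least $K$. Indeed, if one neighbor sends at least $K$, take it alone; by (6) the others send more than $K$. Otherwise, collect neighbors until their total first reaches $K$. That total is less than $2K$, while $W_i(o)>3K$.

In the branches of each group, the values $\lambda(v)$ at depth $i$ sum to at least $K$. So, with conditional probability at least $(1-1/e)^2>1/3$, both groups of branches contain a vertex of $U$ at depth $i$. In that case $o$ lies on a path of length $2i$ between two vertices of $U$. Lemma 9 now gives (7).

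**Step 3: a conservation law.** Consider the correlation between the signals and the prediction at radius $R$:
$$C_i=\mathbb E\sum_{y\sim o}X^R_{oy}\,\Phi_i(y,o).$$
Since $R\ge t$, the martingale property gives
$$C_0=\mathbb E\sum_{y\sim o}X^t_{oy}\,\Delta(o,y)=w .$$
On the other hand, every $X^R_{oy}$ is determined by $B_{R+1}(o)$. So $(*)$ gives $C_{R-t+1}=0$.

By reversal and the forwarding rule,
$$C_{i+1}=\mathbb E\Big[\mathbf 1_{\{o\notin\mathcal S_i\}}\sum_{y\sim o}X^R_{oy}\big(\Phi_i(o)-\Phi_i(y,o)\big)\Big].$$
We have $\sum_yX^R_{oy}=b+q_R$. The constant $b$ contributes nothing, because $\mathbb E[\mathbf 1_{\{o\notin\mathcal S_i\}}\Phi_i(o)]=0$ by $(*)$. Adding $C_i$ to both sides gives
$$C_i+C_{i+1}=\mathbb E\big[\mathbf 1_{\{o\notin\mathcal S_i\}}\,q_R\,\Phi_i(o)\big]+\mathbb E\Big[\mathbf 1_{\{o\in\mathcal S_i\}}\sum_{y\sim o}X^R_{oy}\,\Phi_i(y,o)\Big].\tag{8}$$
Thus, apart from a change of sign, correlation is lost only through degree errors and stops.

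**Step 4: the losses are small.** Let $0\le i\le R-t$, so that $i<s$. Consider the variable $\mathbf 1_{\{o\notin\mathcal S_i\}}\Phi_i(o)$ together with the variables $\Phi_i(y,o)$ for $y\sim o$. Let $\Phi^*$ be the largest of their $\deg(o)+1$ absolute values. Since $\sum_yX^R_{oy}\le2+|q_R|$, equation (8) gives
$$|C_i+C_{i+1}|\le\mathbb E\big[(|q_R|+2\cdot\mathbf 1_{\{o\in\mathcal S_i\}})\,\Phi^*\big].\tag{9}$$

Let $\Phi$ be any one of these variables, and condition on $B_{t+i}(o)$. By (6) and the definition of a stop, $\Phi$ has variance at most $\sigma^2$. From $(*)$ and the inequality $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{\pm\Phi/\sigma}$ is at most $e$. Since $x_+\le e^{x-1}$, it follows that
$$\mathbb E\big[(|\Phi|-\tau)_+\mid B_{t+i}(o)\big]\le2\sigma e^{-\tau/\sigma}=2\sigma\eta^2 .$$

The factor multiplying $\Phi^*$ in (9) is at most $\deg(o)+4$, and $\deg(o)$ is determined by $B_{t+i}(o)$. Also $\mathbb E[(\deg(o)+4)(\deg(o)+1)]\le4d^2$. So the excess of $\Phi^*$ over $\tau$ contributes at most $8d^2\sigma\eta^2\le\tau\eta$ to (9). For the rest we use (2) and (7), and obtain
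$$|C_i+C_{i+1}|\le\tau\,(3\eta+60sw/K).$$

The alternating sum of $C_i+C_{i+1}$ over $0\le i\le R-t$ equals $C_0=w$, and it has at most $s$ terms. Hence
$$w\le3s\tau\eta+\frac{60s^2\tau}{K}\,w .$$
The coefficient of $w$ on the right is less than $1/2$, because $s\le L/100$, $\tau\le2L^{11/2}$ and $K=L^8$. Therefore $w\le6s\tau\eta\le L^7\eta$, which is (4). ∎

*Proof of Theorem 7.* The bound $r\ge\ell/6$ is (3) with $t=r$. It implies the second bound when $\ell<400\ln d$.

Otherwise let $s=\lfloor\ell/(200\ln d)\rfloor\ge\ell/(400\ln d)$. Whenever $\eta_R\le\sqrt\varepsilon$, Lemma 10 applies. Since $\eta_R\ge\varepsilon$, it gives $\eta_{R-s}\le\ell^8\eta_R$.

Start at $R=r$, where $\eta_r=\varepsilon$, and apply the lemma until $\eta_R$ exceeds $\sqrt\varepsilon$. This takes at least $\ell/(16\ln\ell)$ applications, and each lowers $R$ by $s$. Hence $r\ge s\ell/(16\ln\ell)$. ∎

**Corollary 11.** *There is an absolute constant $C$ such that the following holds on the $d$-regular tree, for all $d\ge3$ and $r\ge2$. Under every $r$-rule, the root is defective with probability at least $\exp(-C\sqrt{r\ln r\ln d})$. Further, suppose that a perfect matching or a 2-factor is a finitary factor of i.i.d. labels. Let $\rho(v)$ be the least radius around $v$ whose labels determine the selected edges at $v$. Then*
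$$\Pr[\rho(o)>r]\ge\tfrac13\exp(-C\sqrt{r\ln r\ln d}).$$

*Proof.* If the defect probability is at most $\varepsilon\le1/100$, Theorem 7 gives $\ell\le6r$, and then $\ell^2=O(r\ln r\ln d)$. This proves the first statement.

For the second, keep a selected edge only if both its ends have $\rho\le r$. This is an $r$-rule. A defective vertex either has $\rho>r$ or is joined by a selected edge to a vertex that does. By reversal, the defect probability is at most $(1+b)\Pr[\rho(o)>r]$. ∎

### C. Analysis on $G(n,p)$

*Proof of Theorem 6.* We may assume that $k=r+2\le\frac14\log_dn$. Fix the shared random bits. For part (a), fix them so that the success probability remains at least $1/2$.

Select an edge when its two ends name each other, and call a node defective if it has fewer than two selected edges. In an $\varepsilon$-approximate Hamiltonian cycle, every defective node is wrong or is next to a wrong node on $H$. So such an output has at most $3\varepsilon n$ defective nodes.

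Label each vertex of the Poisson tree with an independent uniform identifier from $\{1,\dots,n\}$ and with private random bits. Run the algorithm on this tree, letting a vertex name nobody if its view contains a repeated identifier. The selected edges form an $(r+1)$-rule with $b=2$. Let $\varepsilon'$ be its defect probability.

Whether a node is defective is determined by a breadth-first exploration to depth $k$. We couple the explorations from two independent uniform nodes of $G$ with two independent labeled trees.

For each identifier, an explored vertex has a Bernoulli($p$) edge in the graph, unless that pair was exposed before, and a Poisson($p$) number of children in the tree. Suppose that $j$ identifiers have been seen so far. At this vertex, the two explorations then differ, or meet an identifier again, with probability at most $np^2+2pj$. The size of a depth-$i$ tree has second moment $O(d^{2i})$, and only vertices of depth less than $k$ are explored. So the coupling fails with probability $O(d^{2k}/n)=O(n^{-1/2})$.

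It follows that the fraction of defective nodes in $G$ has mean $\varepsilon'+O(n^{-1/2})$ and variance $O(n^{-1/2})$.

(a) Chebyshev's inequality gives $\varepsilon'\le3\varepsilon+O(n^{-1/4})\le4\max\{\varepsilon,n^{-1/5}\}$. If $\varepsilon\ge n^{-1/5}$, apply both bounds of Theorem 7 with $4\varepsilon$ in place of $\varepsilon$. If $\varepsilon<n^{-1/5}$, its first bound gives $r+1=\Omega(\ln n)$, which is also $\Omega(\log_dn)$.

(b) Since $(r+1)\ln d\le\ln n$, Theorem 7 gives $\varepsilon'\ge\exp(-O(\sqrt{\ln n\ln\ln n}))$ for every value of the shared bits. By Chebyshev's inequality, at least $\varepsilon'n/2$ nodes are defective with probability $1-n^{-1/2+o(1)}$. For large $C$, this exceeds $3\varepsilon n$. ∎

## IV. Conclusion

For $d\ge c_0\ln n$ and $\ln^6n/n\le\varepsilon\le1/\ln n$, the LOCAL complexity of an $\varepsilon$-approximate Hamiltonian cycle in $G(n,p)$ is $\min\{\log_dn,\ \ell+\ell^2/\ln d\}$, up to a factor $O(\ln\ell)$. The second term is attained with small messages. The lower bound uses only the degree constraints, which is why it also applies to matchings.

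Two questions remain. The first is whether the factor $\ln\ell$ can be removed. This would follow from a version of Lemma 10 that loses only a constant factor. The second is whether an exact Hamiltonian cycle can be found in polylogarithmically many CONGEST rounds at $d=c_0\ln n$. Theorem 2 comes within polylogarithmically many wrong nodes. To carry out the rotations of Lemma 5, however, the nodes would need to learn their positions on very long paths, and we do not know how to do that as quickly.
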